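\documentclass[11pt,reqno]{amsart}
\usepackage[left=20mm,right=20mm,top=20mm,bottom=20mm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Optimal lead-lag estimation for processes driven by fBM]
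{Optimal rates for estimating the lead-lag parameter between two processes driven by fractional Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of the time lag between two processes driven by correlated fractional Brownian motions (fBMs). For Hurst parameters above $1/2$, Chiba obtained a rate slightly slower than the mesh $r_n$ of the observation times. We allow all Hurst parameters $H_1,H_2\in(0,1)$ except the Brownian pair. Under a H\"older condition on the drifts, we construct an estimator with error $O_p(r_n^{3/2})$ for every sampling scheme independent of the fBMs. This rate is minimax for equidistant sampling. For Poisson sampling with intensity of order $n$, we prove that the minimax rate is $n^{-3/2}$, $n^{-3/2}(\log n)^{-1/2}$ or $n^{-1-1/(1+2H_1+2H_2)}$, according as $H_1+H_2$ is greater than, equal to or less than $1/2$. One estimator attains all three rates without knowledge of the Hurst parameters.
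\end{abstract}

\maketitle

\section{Introduction}

Two prices are in a lead-lag relationship when the movements of one reappear in the other after a short delay. The delay is often comparable to the time between trades. It therefore matters whether it can be estimated with an error much smaller than the sampling interval.

\citet{HRY} formulated this problem for continuous semimartingales and estimated the delay by maximizing a shifted Hayashi--Yoshida covariance. \citet{Chiba} carried the method over to processes driven by fractional Brownian motions (fBMs). We fix some notation and then recall his result.

\begin{notation}
Let $T,\delta>0$, $S=T+\delta$ and $\Theta=(-\delta,\delta)$. For $l=1,2$, a process $X^l$ is observed on a finite set $\mathcal T^{l,n}\subset[0,S]$ containing $0$ and $S$. The mesh $r_n$ is the largest gap between consecutive points of either set. The Hurst parameters are $H_1$ and $H_2$, and $\alpha=H_1+H_2$.
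\end{notation}

For a lead-lag parameter $\theta\in[0,\delta)$, Chiba's model is
\[
X^1_t=X^1_0+\sigma_1B^1_{t+\theta}+A^1_t,\qquad X^2_t=X^2_0+\sigma_2B^2_t+A^2_t,
\]
where $B^1,B^2$ are correlated fBMs with $H_1,H_2>1/2$ and $A^1,A^2$ have Lipschitz paths. His main theorem gives an estimator with error $o_p(v_n)$, under four conditions on the sampling scheme which force $r_n=o_p(v_n)$. For equidistant or Poisson sampling with about $n$ points, one may take $v_n=n^{-1+\epsilon}$. In the remark following that theorem, he raises the problem of removing the restriction on the Hurst parameters and suggests that the rate might be improved.

In this paper we address both points and determine the optimal rate. Let $H_1,H_2\in(0,1)$, not both equal to $1/2$.
\begin{enumerate}
\item For any sampling scheme independent of the fBMs, we estimate $\theta$ with error $O_p(r_n^{1+\gamma})$. Here $\gamma\in(0,1/2]$ measures how much smoother the drifts are than the fBMs (Theorem \ref{thm:general}). Under Chiba's assumptions, this improves $o_p(v_n)$ to $o_p(v_n^{2-H_1\vee H_2})$. For $\gamma=1/2$ the error is $O_p(r_n^{3/2})$.
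\item For Poisson sampling and $\gamma=1/2$, a second estimator has error $O_p(\varphi_n)$ (Theorem \ref{thm:poisson}), where
\begin{equation}\label{rate}
\varphi_n=\begin{cases}
n^{-3/2}&\text{if }\alpha>1/2,\\
n^{-3/2}(\log n)^{-1/2}&\text{if }\alpha=1/2,\\
n^{-1-1/(1+2\alpha)}&\text{if }\alpha<1/2.
\end{cases}
\end{equation}
\item The rate $\varphi_n$ is minimax for Poisson sampling, and $n^{-3/2}$ is minimax for equidistant sampling, for every $\alpha$ (Theorem \ref{thm:lower}).
\end{enumerate}
Thus, for sufficiently rough processes, Poisson sampling gives a strictly better minimax rate than equidistant sampling. Neither estimator uses the Hurst parameters, the volatilities or the correlation.

The closest earlier result below the mesh is due to \citet{Koike}. He identified the rate $n^{-3/2}$ for synchronously observed Brownian motions, and constructed efficient estimators when the lag is known to be asymptotically small. We know of no published rate below the mesh, and no lower bound, for the fractional model. Wavelet transforms of empirical cross-covariances were used for lead-lag analysis by \citet{HK}. \citet{SHK} obtained nearly minimax rates for a lag between point processes, which depend on the sharpness of a correlation peak.

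We also use several classical ideas. Second differences are a standard remedy for long memory \citep{IL}, and Poisson sampling is known to avoid aliasing \citep{SS}. The regimes in \eqref{rate} are those familiar from locating a cusp of order $\alpha$; see \citet{IH} and \citet{DKKN}. In particular, \citet{Rai} located such a cusp in a regression function by wavelets, at the rate $n^{-1/(1+2\alpha)}$.

Section \ref{sec:prelim} contains preliminaries on correlated fBMs, and Section \ref{sec:model} specifies the model. The estimators and the theorems are in Section \ref{sec:est}, the proofs in Section \ref{sec:proofs}, and examples in Section \ref{sec:ex}.

\section{Preliminaries}\label{sec:prelim}

\begin{notation}
We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on fixed parameters, and never on $n$, $\theta$ or the observation times. We write $x\asymp y$ if $x\lesssim y\lesssim x$. For $I\subset\R$, let $\mathcal M(I)$ be the space of finitely supported real measures on $I$ with total mass zero. We put $F(\mu)=\int F\,d\mu$ and $\hat\mu(\lambda)=\int e^{i\lambda x}\mu(dx)$, with the same Fourier convention for functions.

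For $a<b<c$, the \emph{second difference} of $F$ is
\[
F[a,b,c]=(b-a)(F_c-F_b)-(c-b)(F_b-F_a).
\]
It equals $F(\Lambda'')$, where the \emph{hat function} $\Lambda$ vanishes outside $(a,c)$, is affine on $[a,b]$ and on $[b,c]$, and has $\Lambda(b)=(b-a)(c-b)$. For a compact interval $I$ we set
\[
[F]_{\beta,I}=\sup\{|F[a,b,c]|\,(c-a)^{-1-\beta}: a<b<c\text{ in }I\}.
\]
This is finite if $\beta\le1$ and $F$ is $\beta$-H\"older, or if $1<\beta\le2$ and $F'$ is $(\beta-1)$-H\"older.
\end{notation}

\subsection{Tools from Gaussian and Poisson calculus}

\begin{lemma}\label{lem:quad}
Let $(\xi_i)$ and $(\eta_j)$ be finite families which are jointly centered Gaussian. Let $Q=\sum_{i,j}g_{ij}(\xi_i\eta_j-\E\xi_i\eta_j)$ with real $g_{ij}$. Then $\E Q^4\le81(\E Q^2)^2$ and
\[
\E Q^2\le2\sum_{i,j}g_{ij}^2\sum_{i'}|\E\xi_i\xi_{i'}|\sum_{j'}|\E\eta_j\eta_{j'}|.
\]
\end{lemma}
\begin{proof}
The variable $Q$ is the double Wiener integral of the symmetrization of $\sum g_{ij}\xi_i\otimes\eta_j$. The first bound is hypercontractivity \citep[Chapter 2]{NP}. Symmetrization does not increase the norm, so the isometry property gives $\E Q^2\le2\sum g_{ij}g_{i'j'}\E\{\xi_i\xi_{i'}\}\E\{\eta_j\eta_{j'}\}$. Now use $2|g_{ij}g_{i'j'}|\le g_{ij}^2+g_{i'j'}^2$.
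\end{proof}

\begin{proposition}
Let $\Pi$ be a Poisson process on $\R$ or $\R\times\{1,2\}$ with a diffuse, locally finite intensity measure $\mathsf m$.
\begin{enumerate}
\item (Mecke formula.) For measurable $h\ge0$, the expected sum of $h(x_1,\dots,x_k,\Pi)$ over $k$-tuples of distinct points of $\Pi$ is $\int\E h(x_1,\dots,x_k,\Pi\cup\{x_1,\dots,x_k\})\,d\mathsf m^{k}$.
\item (Poincar\'e inequality.) If $V=V(\Pi)$ is square integrable, then $\Var V\le\int\E(\nabla_xV)^2\,\mathsf m(dx)$, where $\nabla_xV=V(\Pi\cup\{x\})-V(\Pi)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See \citet[Theorems 4.4 and 18.7]{LP}.
\end{proof}

\subsection{Correlated fBMs}

For $H\in(0,1)$, put $d=H-1/2$, $\kappa_H=(\Gamma(2H+1)\sin\pi H)^{1/2}$ and $c_H=\kappa_H/\Gamma(d+1)$. With $x_+^d=x^d\mathbf 1_{x>0}$, define
\begin{align*}
\check K_H(t,x)&=c_H\mathbf 1_{(0,t)}(x)\Bigl((t/x)^d(t-x)^d-d\,x^{-d}\int_x^tu^{d-1}(u-x)^d\,du\Bigr),\\
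\bar K_H(t,x)&=c_H\bigl((t-x)_+^d-(-x)_+^d\bigr).
\end{align*}
The Wiener integral of either kernel is a standard fBM with Hurst parameter $H$, indexed by $[0,\infty)$ and $\R$ respectively; see \citet{NVV} and \citet{MVN}.

\begin{definition}
Let $(W^1,W^2)$ be a two-sided planar Brownian motion with standard components and correlation $\rho$. The \emph{Volterra pair} and the \emph{stationary pair} are the continuous versions of
\[
\check B^l_t=\int\check K_{H_l}(t,x)\,dW^l_x\qquad\text{and}\qquad\bar B^l_t=\int\bar K_{H_l}(t,x)\,dW^l_x,\qquad l=1,2.
\]
\end{definition}

For $H_1,H_2>1/2$, the Volterra pair is the one used by \citet{Chiba}. The stationary pair is a multivariate fBM in the sense of \citet{ACLP}. For $\mu\in\mathcal M(\R)$, the function $\int\bar K_H(t,\cdot)\mu(dt)$ has Fourier transform $\kappa_H(i\lambda)^{-H-1/2}\hat\mu(\lambda)$. Plancherel's theorem gives the usual spectral formula
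\begin{equation}\label{spec}
\E\{\bar B^k(\mu)\bar B^l(\nu)\}=\int\overline{\hat\mu}\,\hat\nu\,f_{kl}\,d\lambda,\qquad
f_{kl}(\lambda)=\frac{\rho_{kl}\kappa_{H_k}\kappa_{H_l}}{2\pi}\,\frac{e^{i\frac\pi2(H_k-H_l)\sgn\lambda}}{|\lambda|^{1+H_k+H_l}},
\end{equation}
where $\rho_{11}=\rho_{22}=1$ and $\rho_{12}=\rho_{21}=\rho$. We write $f=f_{12}$.

\begin{lemma}\label{lem:cov}
Let $\Lambda,\tilde\Lambda$ be the hat functions with nodes $a<b<c$ and $a'<b'<c'$. Let $\Sigma=\E\{\bar B^k[a,b,c]\,\bar B^l[a',b',c']\}$.
\begin{enumerate}
\item If $c<a'$, then $\Sigma=c_{kl}\iint\Lambda(s)\tilde\Lambda(t)(t-s)^{H_k+H_l-4}\,ds\,dt$, where
\[
c_{kl}=\pi^{-1}\rho_{kl}\kappa_{H_k}\kappa_{H_l}\Gamma(4-H_k-H_l)\cos(\pi H_l).
\]
\item In all cases $|\Sigma|\lesssim(LL')^4\omega(b-b')$, where $L=1+c-a$, $L'=1+c'-a'$ and $\omega(x)=(1+|x|)^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Put $q=4-H_k-H_l$. In \eqref{spec}, take $\mu=\Lambda''$ and $\nu=\tilde\Lambda''$, and insert a factor $e^{-\epsilon|\lambda|}$. By Fubini's theorem, the result is the integral of $\Lambda(s)\tilde\Lambda(t)$ against
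\[
2\re\int_0^\infty e^{i\lambda(t-s)-\epsilon\lambda}\lambda^4f_{kl}(\lambda)\,d\lambda=2\Gamma(q)\re\{f_{kl}(1)(\epsilon-i(t-s))^{-q}\}.
\]
Let $\epsilon\to0$, and note that $\frac\pi2(H_k-H_l+q)=2\pi-\pi H_l$.

(2) The Cauchy--Schwarz inequality gives $|\Sigma|\le4(LL')^2$, which suffices if $|b-b'|\le2(L+L')\le4LL'$. Otherwise the supports are at distance at least $|b-b'|/2\ge2$. We then apply (1), using $q>2$, $\int\Lambda\le L^3$ and $\int\tilde\Lambda\le L'^3$.
\end{proof}

The next lemma lets us absorb the difference between the two pairs into the drift. For related comparisons between representations of fBM, see \citet{Pic}.

\begin{lemma}\label{lem:diff}
The process $D^l=\check B^l-\bar B^l$ has $C^1$ paths on $(0,\infty)$. On each compact interval $I\subset(0,\infty)$ we have $\E|(D^l)'_t-(D^l)'_s|^2\lesssim|t-s|^{2H_l}$, and $[D^l]_{\beta,I}<\infty$ almost surely for every $\beta<1+H_l$.
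\end{lemma}
\begin{proof}
We drop the index $l$. For $x\neq0$, the function $t\mapsto\check K_H(t,x)-\bar K_H(t,x)$ is locally absolutely continuous on $(0,\infty)$. Its derivative is $c_Hd\cdot L(t,x)$, where
\[
L(t,x)=\bigl((t/x)^d-1\bigr)(t-x)^{d-1}\mathbf 1_{0<x<t}-(t-x)^{d-1}\mathbf 1_{x<0}.
\]
The norm $\|L(t,\cdot)\|_2$ is bounded on $I$. By the stochastic Fubini theorem, $D$ is a primitive of $c_Hd\int L(t,x)\,dW_x$.

Let $\epsilon=\min I$, and let $t,t+h\in I$ with $0<h<\epsilon/4$. We estimate $\int|L(t+h,x)-L(t,x)|^2dx$ over three regions, with $u\in[t,t+h]$.
\begin{itemize}
\item For $x\ge t-h$ we have $|L(u,x)|\lesssim(u-x)_+^d$. The contribution is $O(h^{2H})$.
\item For $\epsilon/2\le x<t-h$ we have $|\partial_uL(u,x)|\lesssim(t-x)^{d-1}$. The contribution is $O(h^2h^{2d-1})=O(h^{2H})$.
\item For $x<\epsilon/2$ we have $|\partial_uL(u,x)|\lesssim(1+x^{-d})\mathbf 1_{x>0}+(\epsilon+|x|)^{d-2}$. The contribution is $O(h^2)$.
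\end{itemize}
Kolmogorov's criterion for Gaussian processes shows that $D'$ is H\"older of every order below $H$.
\end{proof}

\section{Model assumptions}\label{sec:model}

\subsection{The lead-lag model}

\begin{assumption}\label{ass:X}
Let $\theta\in\Theta$ and $\theta_\pm=\max(\pm\theta,0)$. For $t\in[0,S]$,
\[
X^1_t=\sigma_1(B^1_{t+\theta_+}-B^1_{\theta_+})+A^1_t,\qquad X^2_t=\sigma_2(B^2_{t+\theta_-}-B^2_{\theta_-})+A^2_t,
\]
where the following conditions hold.
\begin{enumerate}
\item[(A1)] $(B^1,B^2)$ is the Volterra pair or the stationary pair, $(H_1,H_2)\in(0,1)^2\setminus\{(\frac12,\frac12)\}$, and $\rho\sigma_1\sigma_2\ne0$.
\item[(A2)] $A^1$ and $A^2$ are continuous processes, and there is $\gamma\in(0,1/2]$ such that $[A^l]_{H_l+\gamma,J'}=O_p(1)$ for $l=1,2$. Here $J'=[T/8,S-T/8]$.
\end{enumerate}
\end{assumption}

The drifts contain the initial values, and they may depend on the fBMs in any way. The constants $H_l,\sigma_l,\rho,\gamma$ are fixed, but we let $\theta$ and $A^l$ depend on $n$. Our upper bounds are therefore uniform in $\theta$ and over drifts with bounded seminorms. Lipschitz drifts satisfy (A2) with $\gamma=\min(1/2,1-H_1\vee H_2)$.

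\subsection{Observation}

\begin{assumption}\label{ass:T}
The pair $(\mathcal T^{1,n},\mathcal T^{2,n})$ is independent of $(W^1,W^2)$, and $r_n\to0$ in probability.
\end{assumption}

\emph{Equidistant sampling} means $\mathcal T^{l,n}=\{iS/n:0\le i\le n\}$. \emph{Poisson sampling} means that $\mathcal T^{l,n}$ consists of $0$, $S$ and a Poisson process on $[0,S]$ with intensity $np_l$, where $p_1,p_2>0$ are fixed. The two Poisson processes and $(W^1,W^2)$ are then mutually independent. A gap longer than $x$ contains an interval $(jx/2,(j+1)x/2)$. Hence Poisson sampling satisfies $\PP\{r_n>x\}\le\sum_l(2S/x)e^{-np_lx/2}$, and $r_n=O_p(n^{-1}\log n)$.

\section{Construction of estimators for the lead-lag parameter}\label{sec:est}

\subsection{The idea for the estimators}

This subsection is informal and is not used in the proofs.

Near the true lag, the cross-covariance of second differences depends on the sampling scheme in a complicated way. A few meshes away from it, Lemma \ref{lem:cov}(1) shows that the cross-covariance is an average of a power function centered at $\theta$. The averaging measure can be computed from the observation times. Our first estimator fits such a function at eight lags. The relative noise at each lag is $r_n^{1/2}$, so the center is found to within $r_n\cdot r_n^{1/2}$.

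Poisson sampling also gives access to lags much closer to $\theta$. Among the pairs $(s,t)$ of observation times, about $nh$ satisfy $|t-s-\theta|\le h/n$, even when $h$ is small. Across these pairs the normalized covariance varies by about $h^\alpha$. The signal-to-noise ratio at scale $h$ is thus $n^{1/2}h^{\alpha+1/2}$. While it is large, this scale locates $n\theta$ to within $n^{-1/2}h^{1/2-\alpha}$. For $\alpha>1/2$ the best choice is $h=1$. For $\alpha<1/2$ it is the finest usable scale. For $\alpha=1/2$ all scales are equally good, and one should average over them.

When $H_1\ne H_2$, the phase in \eqref{spec} makes the cusp asymmetric, so the peak of a smoothed cross-covariance is biased. We use a wavelet with only positive frequencies and take the modulus, which removes this phase.

\subsection{Definition of the estimators}

Put $J=[T/4,S-T/4]$, so that $|J|-|\theta|\ge T/2$. Maximizers and minimizers are always chosen measurably.

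\begin{definition}\label{def:first}
Put $r=r_n$. If $r>T/1000$, set $\tilde\theta_n=0$. Otherwise let $t^l_i$ be the first point of $r^{-1}\mathcal T^{l,n}$ in $[2i,2i+1]$. For integers $i$ with $2ir\in J$, let $\Lambda^l_i$ be the hat function with nodes $t^l_{i-1},t^l_i,t^l_{i+1}$, and put
\[
\xi^l_i=X^l_{r\cdot}[t^l_{i-1},t^l_i,t^l_{i+1}]\Big/\int\Lambda^l_i.
\]
For integers $k$ with $|2k|\le\delta/r+110$, put
\[
\mathcal I_k=\{i:2ir\in J,\ 2(i+k)r\in J\},\qquad \hat C(k)=\frac1{\#\mathcal I_k}\sum_{i\in\mathcal I_k}\xi^1_i\xi^2_{i+k}.
\]
Let $\mu_k$ be the average over $i\in\mathcal I_k$ of the law of $U^2-U^1$, where $U^1,U^2$ are independent with densities proportional to $\Lambda^1_i$ and $\Lambda^2_{i+k}$. It is a probability measure on $[2k-5,2k+5]$.

Let $\hat k$ maximize $|\hat C(k)|$ over $|2k|\le\delta/r+8$. Let $(\tilde b_+,\tilde b_-,\tilde q,\tilde\tau)$ minimize
\begin{equation}\label{LS}
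\sum_{\pm}\ \sum_{j\in\{15,25,35,45\}}\Bigl(\hat C(\hat k\pm j)-b_\pm\int|x-\tau|^{-q}\,\mu_{\hat k\pm j}(dx)\Bigr)^2
\end{equation}
over $b_\pm\in\R$, $q\in[2,4]$ and $|\tau-2\hat k|\le20$. We set $\tilde\theta_n=r\tilde\tau$.
\end{definition}

A minimizer exists, because the minimum over $b_\pm$ is attained and is continuous in $(q,\tau)$.

\begin{definition}\label{def:second}
Consider Poisson sampling with $n\ge2$. For $s\in n(\mathcal T^{l,n}\cap J)$, let $s^-<s<s^+$ be consecutive points of $n\mathcal T^{l,n}$, and put $\eta^l(s)=X^l_{\cdot/n}[s^-,s,s^+]$. Define
\[
M(g)=\frac1n\sum_{s\in n(\mathcal T^{1,n}\cap J)}\ \sum_{t\in n(\mathcal T^{2,n}\cap J)}\eta^1(s)\eta^2(t)g(t-s).
\]
Fix a nonzero Schwartz function $\psi$ such that $\hat\psi$ is nonnegative and supported in $[1,2]$. Put
\[
Z_k(\tau)=M\bigl(2^k\psi(2^k(\cdot-\tau))\bigr),\qquad m=\lceil\tfrac16\log_2n\rceil .
\]
Start from $\tau_{-1}=n\tilde\theta_n$. For $k=0,\dots,6m$, let $\tau_k$ maximize $|Z_k(\tau)|$ over $|\tau-\tau_{k-1}|\le2^{-k}$. Let $\hat\alpha_n=\log_2|Z_{m-1}(\tau_{m-1})/Z_m(\tau_m)|$, or $0$ if this is undefined. We set
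\[
\hat\theta_n=\frac1n\times\begin{cases}
\tau_0&\text{if }\hat\alpha_n>1/2+1/\log n,\\
m^{-1}\sum_{k=1}^m\tau_k&\text{if }|\hat\alpha_n-1/2|\le1/\log n,\\
\tau_{6m}&\text{if }\hat\alpha_n<1/2-1/\log n.
\end{cases}
\]
\end{definition}

Our main results are the following three theorems.

\begin{theorem}\label{thm:general}
Under Assumptions \ref{ass:X} and \ref{ass:T}, we have $\tilde\theta_n-\theta=O_p(r_n^{1+\gamma})$.
\end{theorem}

\begin{theorem}\label{thm:poisson}
Suppose that Assumption \ref{ass:X} holds with $\gamma=1/2$ and that the sampling is Poisson. Then $\hat\theta_n-\theta=O_p(\varphi_n)$, with $\varphi_n$ as in \eqref{rate}.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix either pair and parameters satisfying (A1), with $|\rho|<1$. Let $\Theta_0\subset\Theta$ be a nonempty open interval. In each of the cases below there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\theta_n^*}\ \sup_{\theta\in\Theta_0,\,A^1,A^2}\PP\{|\theta_n^*-\theta|\ge cu_n\}\ge\frac14 .
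\]
The infimum is over all estimators, which may use the fixed parameters.
\begin{enumerate}
\item The sampling is Poisson, $A^1=A^2=0$, and $u_n=\varphi_n$.
\item The sampling is equidistant, $A^1=A^2=0$, and $u_n=n^{-3/2}$.
\item The sampling is equidistant, $H=H_1\vee H_2>1/2$, the drifts range over processes with Lipschitz constant at most $1$, and $u_n=n^{-(2-H)}(\log n)^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The Brownian pair is excluded because both constants $c_{12}$ and $c_{21}$ in Lemma \ref{lem:cov} vanish there. We do not claim uniformity in $(H_1,H_2)$, and we do not treat microstructure noise. The numerical constants in the definitions were chosen to simplify the proofs.
\end{remark}

We close this section by checking that Theorem \ref{thm:general} applies whenever the main theorem of \citet{Chiba} does. His condition (B1) makes the observation times independent of the fBMs. Drawing $(W^1,W^2)$ from its conditional law given the fBMs, we may take the times to be independent of $(W^1,W^2)$. His condition (B3) implies $r_n=o_p(v_n)$, as he observes. Thus our assumptions hold with $\gamma=1-H_1\vee H_2$, and
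\[
\tilde\theta_n-\theta=o_p\bigl(v_n^{2-H_1\vee H_2}\bigr).
\]
We need neither his conditions (B2) and (B4) nor independence between the two sets of times. By Theorem \ref{thm:lower}(3), the exponent $2-H_1\vee H_2$ is minimax optimal for his class of drifts. The drift used for that bound is anticipating, which his assumptions permit.

\section{Proofs of the theorems}\label{sec:proofs}

Given a time unit $r>0$, which may depend on the observation times, we write
\[
Y^l_u=X^l_{ru}/(\sigma_lr^{H_l}),\qquad\vartheta=\theta/r.
\]
The criteria defining both estimators are only rescaled when $X^l$ is multiplied by a nonzero factor. So we may compute the estimators from $Y^l$.

For Theorems \ref{thm:general} and \ref{thm:poisson} it suffices to treat the stationary pair. Indeed, by Lemma \ref{lem:diff} with $I=[T/8,S+\delta]$, moving $D^l$ into the drift preserves (A2). Each second difference of $Y^l$ is then the sum of a Gaussian part and a drift part. Given the times, the Gaussian parts have the joint law of the second differences of $\bar B^1_\cdot$ and $\bar B^2_{\cdot-\vartheta}$, by \eqref{spec}. If $[ra,rc]\subset J'$, the drift part of $Y^l[a,b,c]$ is bounded by
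\begin{equation}\label{drift}
|\sigma_l|^{-1}[A^l]_{H_l+\gamma,J'}\,r^\gamma(1+c-a)^3.
\end{equation}
A subscript $G$ will indicate that a statistic is computed from the Gaussian parts alone.

\subsection{Proof of Theorem \ref{thm:general}}

Take $r=r_n$, and work on the event $r\le T/1000$. Consecutive nodes $t_i^l$ are between $1$ and $3$ apart, so $\int\Lambda_i^l\ge1$. All nodes used lie in $r^{-1}J'$, and $\#\mathcal I_k\ge T/(4r)-56\ge T/(8r)$.

Let $C(k)$ be the conditional mean of $\hat C_G(k)$ given the times. Put $q_0=4-\alpha$, $c_+=c_{12}$, $c_-=c_{21}$ and $c_*=\max|c_\pm|$. Condition (A1) gives $c_*>0$. By Lemma \ref{lem:cov}(1),
\begin{equation}\label{tail}
C(k)=c_\pm\int|x-\vartheta|^{-q_0}\mu_k(dx)\qquad\text{if }\pm(2k-\vartheta)\ge6.
\end{equation}

\textbf{The stochastic error.}
By Lemmas \ref{lem:quad} and \ref{lem:cov}(2), the conditional second and fourth moments of $\hat C_G(k)-C(k)$ are $O(r)$ and $O(r^2)$. By \eqref{drift},
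\[
\max_k|\hat C(k)-\hat C_G(k)|\le O_p(r^\gamma)\Bigl(1+r\sum_{l,i}|\xi^l_{i,G}|\Bigr)=O_p(r^\gamma).
\]
There are $O(1/r)$ lags in all, and $O(1)$ of them satisfy $|2k-\vartheta|\le110$. Union bounds with the fourth and second moments respectively give
\begin{equation}\label{err}
\max_k|\hat C(k)-C(k)|=o_p(1),\qquad e:=\max_{|2k-\vartheta|\le110}|\hat C(k)-C(k)|=O_p(r^\gamma).
\end{equation}

\textbf{Localization.}
Choose a sign $\pm$ with $|c_\pm|=c_*$, and keep it for the rest of the proof. There is an integer $k_0$ with $6\le\pm(2k_0-\vartheta)\le8$, and \eqref{tail} gives $|C(k_0)|\ge c_*13^{-q_0}$. If $|2k-\vartheta|>20$, it gives $|C(k)|\le c_*15^{-q_0}$. By \eqref{err}, the event $|2\hat k-\vartheta|\le20$ has probability tending to one. We work on this event.

\textbf{Identification of the center.}
The point $(c_+,c_-,q_0,\vartheta)$ is now admissible in \eqref{LS}, and \eqref{tail} applies to all eight lags. The minimum of \eqref{LS} is therefore at most $8e^2$. Hence each fitted value differs from the corresponding $C(k)$ by at most $4e$. At the four lags $k=\hat k\pm j$ with the chosen sign, $|C(k)|\ge c_*115^{-4}$, and so
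\[
\frac{\tilde b_\pm\int|x-\tilde\tau|^{-\tilde q}\mu_k(dx)}{c_\pm\int|x-\vartheta|^{-q_0}\mu_k(dx)}=1+O(e).
\]
Since $e=o_p(1)$, we may assume that these ratios exceed $1/2$. On the interval $2\hat k\pm[25,95]$, define
\[
\Phi(x)=\log(\tilde b_\pm/c_\pm)-\tilde q\log|x-\tilde\tau|+q_0\log|x-\vartheta|.
\]
Both $|x-\tilde\tau|$ and $|x-\vartheta|$ lie in $[5,115]$ there. By the mean value theorem for integrals, each of the four ratios equals $\exp\Phi(x)$ for some $x\in[2k-5,2k+5]$. Thus $\Phi=O(e)$ at four points $x_1<x_2<x_3<x_4$ which are at least $10$ apart.

It follows that $\Phi'=O(e)$ at some $y_1\in(x_1,x_2)$ and some $y_2\in(x_3,x_4)$. The function
\[
(x-\vartheta)(x-\tilde\tau)\Phi'(x)=q_0(x-\tilde\tau)-\tilde q(x-\vartheta)
\]
is affine and is $O(e)$ at $y_1$ and $y_2$. Since $y_2-y_1\ge10$ and $|y_i-\vartheta|\le115$, the right side is also $O(e)$ at $x=\vartheta$. Its value there is $q_0(\vartheta-\tilde\tau)$. Hence $|\tilde\theta_n-\theta|\lesssim re=O_p(r^{1+\gamma})$. \qed

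\subsection{Proof of Theorem \ref{thm:poisson}}

Take $r=1/n$. We first show that $M$ is a deterministic signal plus an error controlled like white noise of level $n^{-1/2}$. Put
\[
w(\lambda)=\frac{4\lambda^4}{(p_1^2+\lambda^2)(p_2^2+\lambda^2)},\qquad
\bar M(g)=(|J|-|\theta|)\int\hat g(\lambda)e^{-i\lambda\vartheta}w(\lambda)f(\lambda)\,d\lambda .
\]
Let $\Omega_K$ be the event that $r_n\le T/8$ and $[A^l]_{H_l+1/2,J'}\le K$ for $l=1,2$. Then $\liminf_n\PP(\Omega_K)\to1$ as $K\to\infty$. It suffices to prove the theorem on $\Omega_K$ for each fixed $K$, and constants may now depend on $K$.

\begin{proposition}\label{prop:M}
Uniformly over complex Schwartz functions $g$,
\[
\E\{\mathbf 1_{\Omega_K}|M(g)-\bar M(g)|\}\lesssim n^{-1/2}(\|g\|_2+\|g\|_1).
\]
\end{proposition}
\begin{proof}
We may assume that $g$ is real. Extend the rescaled Poisson times to independent Poisson processes $\Pi^l$ on $\R$ with intensities $p_l$. We define $\eta^l_G$ and $M_G$ using neighbors in $\Pi^l$, which makes no difference on $\Omega_K$.

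For $x\in\R$, let $\ell_l(x)-1$ be the distance between the second point of $\Pi^l$ strictly to the left of $x$ and the second point strictly to its right. The law of $\ell_l(x)$ does not depend on $x$ and has all moments. Adding points to $\Pi^l$ cannot increase $\ell_l(x)$. So the Mecke formula gives, for $h\ge0$,
\begin{equation}\label{mecke}
\E\sum_{s,s'\in\Pi^l}\ell_l(s)^4\ell_l(s')^4h(s,s')\lesssim\int h(s,s)\,ds+\iint h(s,s')\,ds\,ds'.
\end{equation}
Let $\Sigma(s,t)$ be the covariance of $\eta^1_G(s)$ and $\eta^2_G(t)$ given $\Pi=(\Pi^1,\Pi^2)$. Lemma \ref{lem:cov}(2) gives
\begin{equation}\label{cst}
|\Sigma(s,t)|\lesssim\ell_1(s)^4\ell_2(t)^4\omega(t-s-\vartheta).
\end{equation}
Sums over $s$ and $t$ below run over $\Pi^1\cap nJ$ and $\Pi^2\cap nJ$ unless indicated otherwise.

\textbf{The drift.}
By \eqref{drift}, on $\Omega_K$ we have
\[
|M(g)-M_G(g)|\lesssim n^{-3/2}\sum_{s,t}\bigl(|\eta^1_G(s)|+\ell_1(s)^3\bigr)\bigl(|\eta^2_G(t)|+\ell_2(t)^3\bigr)|g(t-s)|.
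\]
The conditional standard deviation of $\eta_G^l(s)$ is at most $2\ell_l(s)^2$. By the Mecke formula, the right side has expectation $O(n^{-1/2}\|g\|_1)$.

\textbf{The mean.}
The gaps $U,U'$ to the left and right of a point $s$ added to $\Pi^l$ are independent exponential variables with parameter $p_l$. The measure defining the second difference at $s$ has Fourier transform
\[
e^{i\lambda s}\bigl(U(e^{i\lambda U'}-1)+U'(e^{-i\lambda U}-1)\bigr).
\]
This is $O(\ell_l(s)^3\min(1,\lambda^2))$, and its expectation is $-2e^{i\lambda s}\lambda^2/(p_l(p_l^2+\lambda^2))$. Put $\mathcal C(x)=\int e^{i\lambda x}wf\,d\lambda$. The Mecke formula, \eqref{spec} and Fubini's theorem give
\[
\E M_G(g)=\frac1n\iint_{(nJ)^2}g(t-s)\,\mathcal C(t-s-\vartheta)\,ds\,dt=\int g(u)\,\mathcal C(u-\vartheta)\,(|J|-|u|/n)_+\,du.
\]
Here $\mathcal C(t-s-\vartheta)=p_1p_2\E\Sigma(s,t)$ for added points $s,t$, so $|\mathcal C|\lesssim\omega$ by \eqref{cst}. The last factor in the integrand differs from $|J|-|\theta|$ by at most $|u-\vartheta|/n$. Since $x\omega(x)$ is square integrable, $|\E M_G(g)-\bar M(g)|\lesssim\|g\|_2/n$.

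\textbf{The conditional variance.}
By Lemmas \ref{lem:quad} and \ref{lem:cov}(2),
\[
\Var(nM_G(g)\mid\Pi)\lesssim\sum_{s,t}g(t-s)^2R_1(s)R_2(t),\qquad R_l(s)=\sum_{s'\in\Pi^l}\ell_l(s)^4\ell_l(s')^4\omega(s-s').
\]
Apply \eqref{mecke} to each of the independent processes $\Pi^1$ and $\Pi^2$. The right side has expectation $O(n\|g\|_2^2)$.

\textbf{The variance of the conditional mean.}
The variable $V=\E\{nM_G(g)\mid\Pi\}=\sum_{s,t}g(t-s)\Sigma(s,t)$ is square integrable, by \eqref{mecke} and \eqref{cst}. Add a point $x$ to $\Pi^1$, and let $x^\pm$ be its neighbors. Only the terms with $s\in\{x^-,x,x^+\}$ change. Their nodes, before and after the addition, lie in an interval of length $\ell_1(x)-1$ containing $x$. Lemma \ref{lem:cov}(2) therefore gives
\[
|\nabla_xV|\lesssim\ell_1(x)^4\,\mathbf 1_{\{\dist(x,nJ)\le\ell_1(x)\}}\sum_{s\in\{x^-,x,x^+\}}\Psi(s),
\]
where $\Psi(s)=\sum_{t\in\Pi^2}\ell_2(t)^4|g(t-s)|\,\omega(t-s-\vartheta)$. The process $\Psi$ is independent of $\Pi^1$. By \eqref{mecke} and the Cauchy--Schwarz inequality, $\sup_s\E\Psi(s)^2\lesssim\|g\|_2^2$. Hence
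\[
\int\E(\nabla_xV)^2dx\lesssim\|g\|_2^2\,\E\{\ell_1(0)^8(n|J|+2\ell_1(0))\}\lesssim n\|g\|_2^2.
\]
The same bound holds for points added to $\Pi^2$. The Poincar\'e inequality gives $\Var V\lesssim n\|g\|_2^2$.

The last two steps show that $\Var M_G(g)\lesssim\|g\|_2^2/n$. Together with the first two, this proves the proposition.
\end{proof}

We apply the proposition to the wavelets. For $g=2^k\psi(2^k(\cdot-\vartheta)-x)$, a change of variables gives $\bar M(g)=z_kF_k(x)$, where
\[
z_k=(|J|-|\theta|)f(1)\,2^{-k\alpha}\int_1^2\hat\psi(\lambda)w(2^k\lambda)\lambda^{-1-\alpha}d\lambda,\qquad F_k(x)=\int e^{i\lambda x}\pi_k(d\lambda).
\]
Here $\pi_k$ is the probability measure on $[1,2]$ with density proportional to the integrand in $z_k$. On $[1,\infty)$ we have $w\asymp1$ and $w(\lambda)=4+O(\lambda^{-2})$. Therefore, uniformly in $k\ge0$,
\begin{equation}\label{zk}
|z_k|\asymp2^{-k\alpha},\qquad|z_k/z_{k+1}|=2^\alpha(1+O(4^{-k})),\qquad\varsigma_k^2:=\Var(\pi_k)\asymp1.
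\end{equation}
Define
\[
E_k(x)=z_k^{-1}Z_k(\vartheta+2^{-k}x)-F_k(x),\qquad e_k=\|E_k\|_{C^2[-2,2]},\qquad\varepsilon_k=n^{-1/2}2^{k(\alpha+1/2)}.
\]
Then $E_k^{(j)}(x)=(-1)^jz_k^{-1}(M-\bar M)(2^k\psi^{(j)}(2^k(\cdot-\vartheta)-x))$. The test function has $L^2$ norm $O(2^{k/2})$ and $L^1$ norm $O(1)$. Since $e_k\lesssim\sum_{j=0}^3\int_{-2}^2|E_k^{(j)}|$, Proposition \ref{prop:M} gives
\begin{equation}\label{ek}
\E\{\mathbf 1_{\Omega_K}e_k\}\lesssim\varepsilon_k.
\end{equation}

The next lemma describes one step of the recursion in Definition \ref{def:second}.

\begin{lemma}\label{lem:step}
There is a constant $e_*>0$ with the following property. If $|\tau_{k-1}-\vartheta|\le2^{-k-1}$ and $e_k\le e_*$, then $x_k=2^k(\tau_k-\vartheta)$ satisfies $|x_k|\le1/4$, $|x_k|\lesssim e_k$ and
\begin{equation}\label{lin}
x_k=\varsigma_k^{-2}\re\bigl\{E_k'(0)+\overline{F_k'(0)}E_k(0)\bigr\}+O(e_k^2).
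\end{equation}
Moreover $1-e_k\le|Z_k(\tau_k)/z_k|\le1+e_k$.
\end{lemma}
\begin{proof}
The point $x_k$ maximizes $|F_k+E_k|$ over an interval which contains $[-1/2,1/2]$ and is contained in $[-2,2]$. Since $|F_k|\le F_k(0)=1$, this gives the last claim. For $|x|\le2$,
\[
1-|F_k(x)|^2=\iint\bigl(1-\cos((\lambda-\lambda')x)\bigr)\pi_k(d\lambda)\pi_k(d\lambda')\ge\tfrac23\varsigma_k^2x^2.
\]
If $e_*\le1$, the function $Q=|F_k+E_k|^2-|F_k|^2$ has $C^2$ norm $O(e_k)$ on $[-2,2]$. Comparing the values at $x_k$ and $0$, we get
\[
\tfrac23\varsigma_k^2x_k^2\le Q(x_k)-Q(0)\lesssim e_k|x_k|.
\]
Hence $|x_k|\lesssim e_k$, and $|x_k|\le1/4$ if $e_*$ is small. The maximum is then interior, so
\[
0=(|F_k|^2)'(x_k)+Q'(x_k)=-2\varsigma_k^2x_k+Q'(0)+O(e_k^2).
\]
Since $Q=2\re(\overline{F_k}E_k)+|E_k|^2$, this is \eqref{lin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poisson}]
By Theorem \ref{thm:general}, $\tau_{-1}-\vartheta=O_p(n^{-1/2}(\log n)^{3/2})$. For $0\le j\le6m$, let
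\[
\Omega_{K,j}=\Omega_K\cap\{|\tau_{-1}-\vartheta|\le1/2\}\cap\{e_k\le e_*\text{ for }0\le k\le j\}.
\]
By induction, the conclusions of Lemma \ref{lem:step} hold on $\Omega_{K,j}$ for all $k\le j$. The numbers $\varepsilon_k$ grow geometrically, so \eqref{ek} and Markov's inequality give
\begin{equation}\label{good}
\PP(\Omega_K\setminus\Omega_{K,j})\le C\varepsilon_j+o(1),
\end{equation}
where $o(1)$ does not depend on $j$.

Since $\alpha<2$, we have $\varepsilon_m\lesssim n^{-1/12}$. Thus we may work on $\Omega_{K,m}$. There, Lemma \ref{lem:step}, \eqref{zk} and \eqref{ek} give $\hat\alpha_n-\alpha=O_p(n^{-1/12})$. Outside an event of vanishing probability, Definition \ref{def:second} therefore selects the line corresponding to the true $\alpha$.

\textbf{The case $\alpha>1/2$.} We have $|\tau_0-\vartheta|\lesssim e_0=O_p(n^{-1/2})$.

\textbf{The case $\alpha<1/2$.} Fix $\epsilon\in(0,1)$. For large $n$, let $j$ be the largest integer with $\varepsilon_j\le\epsilon$. Then $0\le j\le6m$. On $\Omega_{K,j}$, the restriction on the size of each step gives
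\[
|\tau_{6m}-\vartheta|\le|\tau_j-\vartheta|+\sum_{k>j}2^{-k}\le2^{1-j}\le4(n\epsilon^2)^{-1/(1+2\alpha)}.
\]
Since $\epsilon$ is arbitrary, \eqref{good} shows that $\tau_{6m}-\vartheta=O_p(n^{-1/(1+2\alpha)})$.

\textbf{The case $\alpha=1/2$.} By \eqref{lin}, for $k\le m$,
\[
\tau_k-\vartheta=\re(M-\bar M)(g_k)+O(2^{-k}e_k^2),\qquad g_k=\frac{1}{\varsigma_k^2z_k}\bigl(\overline{F_k'(0)}\psi-\psi'\bigr)(2^k(\cdot-\vartheta)).
\]
The functions $g_k$ are deterministic, with $\|g_k\|_2\lesssim1$ and $\|g_k\|_1\lesssim2^{-k/2}$. They are orthogonal in $L^2$, because $\hat g_k$ is supported in $[2^k,2^{k+1}]$. Proposition \ref{prop:M} gives
\[
(M-\bar M)\Bigl(\frac1m\sum_{k=1}^mg_k\Bigr)=O_p((nm)^{-1/2}).
\]
By \eqref{ek}, the remainders satisfy
\[
\sum_{k=1}^m2^{-k}e_k^2\le\Bigl(\sum_{k=1}^m2^{-k/2}e_k\Bigr)^2=O_p(2^m/n)=O_p(n^{-5/6}).
\]
Hence $m^{-1}\sum_{k=1}^m\tau_k-\vartheta=O_p((n\log n)^{-1/2})$.

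Dividing by $n$ gives the rate $\varphi_n$ in all three cases.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We equip $\mathcal M(I)$ with the Hilbert norm $\|\mu\|_{(l)}^2=\int|\hat\mu|^2f_{ll}\,d\lambda$, and denote its completion by $\mathcal H_l(I)$. For either pair, $\|\mu\|_{(l)}^2=\Var B^l(\mu)$. Let $G$ be a compactly supported $C^1$ function. Fourier inversion and the Cauchy--Schwarz inequality bound the norm of the functional $\mu\mapsto G(\mu)$. So every orthonormal family $(\mu_a)\subset\mathcal M(\R)$ satisfies
\begin{equation}\label{dual}
\sum_aG(\mu_a)^2\lesssim N_l(G):=\int|\hat G(\lambda)|^2|\lambda|^{1+2H_l}d\lambda.
\end{equation}
Our first lemma bounds the left side when the measures are carried by an irregular finite set.

\begin{lemma}\label{lem:interp}
Let $\Pi\subset\R$ be finite, and put $d_s=\min(1,\dist(s,\Pi\setminus\{s\}))$. Let $(\mu_a)$ be an orthonormal basis of $\mathcal H_l(\Pi)$, and let $0<H'\le H_l$. Uniformly in $\Pi$, $R\ge1$ and real $F\in C^2(\R)$,
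\[
\sum_aF(\mu_a)^2\lesssim R^{2(H_l-H')}\sum_{s\in\Pi}d_s^{-2H'}I_s,\qquad I_s=\sum_{j=0}^2R^{-2j}\int_{-1}^1F^{(j)}(s+y/R)^2dy.
\]
\end{lemma}
\begin{proof}
Write $H=H_l$, $\Pi_0=\{s:d_s<1/R\}$ and $\Pi_1=\Pi\setminus\Pi_0$. By mollifying an indicator, choose a smooth $\chi$ which equals $1$ on $\Pi_0$, vanishes at distance at least $1/R$ from $\Pi_0$, and satisfies $|\chi^{(j)}|\lesssim R^j$ for $j\le2$. It vanishes on $\Pi_1$. Fix a smooth $\chi_1$ supported in $(-1/2,1/2)$ with $\chi_1(0)=1$, and put
\[
G_0=\chi F,\qquad G_1=\sum_{s\in\Pi_1}F(s)\chi_1((\cdot-s)/d_s).
\]
The bumps in $G_1$ have disjoint supports, and $G_0+G_1=F$ on $\Pi$. By \eqref{dual}, it suffices to bound $N_l(G_0)$ and $N_l(G_1)$.

Since $|\lambda|^{1+2H}\le R^{1+2H}(1+\lambda^4/R^4)$,
\[
N_l(G_0)\lesssim R^{1+2H}(\|G_0\|_2^2+R^{-4}\|G_0''\|_2^2)\lesssim R^{2H}\sum_{s\in\Pi_0}I_s.
\]
For $G_1$ we use the identity $|\lambda|^{1+2H}=C\int_0^\infty u^{2H}\min(1,\lambda^4/u^4)\,du$. Given $u$, split $G_1$ into the bumps with $d_s\le1/u$ and the rest. Apply Plancherel's theorem to the first part and to the second derivative of the second part. This gives
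\[
\int|\hat G_1|^2\min(1,\lambda^4/u^4)\,d\lambda\lesssim\sum_{s\in\Pi_1}F(s)^2d_s\min(1,(ud_s)^{-4}).
\]
Integrating against $u^{2H}du$, we obtain $N_l(G_1)\lesssim\sum_{s\in\Pi_1}F(s)^2d_s^{-2H}$. To finish, note that $F(s)^2\lesssim I_s$ and $\max(d_s,1/R)^{-2H}\le R^{2(H-H')}d_s^{-2H'}$.
\end{proof}

Our second lemma transfers lower bounds from the stationary pair to the Volterra pair. Let $\mu^\theta$ denote $\mu$ translated by $\theta$, and let $\|\cdot\|_{\HS}$ denote the Hilbert--Schmidt norm.

\begin{lemma}\label{lem:transfer}
Put $\Delta(\mu,\nu)=\E\{\check B^1(\mu)\check B^2(\nu)\}-\E\{\bar B^1(\mu)\bar B^2(\nu)\}$ and $\Delta_\theta(\mu,\nu)=\Delta(\mu^\theta,\nu)$. The map $\theta\mapsto\Delta_\theta$ is continuous from $(0,\delta)$ to the Hilbert--Schmidt forms on $\mathcal H_1([0,S])\times\mathcal H_2([0,S])$.
\end{lemma}
\begin{proof}
Let $G$ be a Gaussian process with $C^1$ paths supported in a fixed compact set, and suppose that $\E|G_t'-G_s'|^2\lesssim|t-s|^{2H_l}$. Plancherel's theorem gives $\E\int|\lambda\hat G|^2|e^{i\lambda h}-1|^2d\lambda\lesssim h^{2H_l}$ for $0<h\le1$. Taking $h=2^{-k}$, we see that the band $2^k\le|\lambda|\le2^{k+1}$ contributes $O(2^{-k})$ to $\E N_l(G)$. Hence $\E N_l(G)<\infty$. By \eqref{dual}, the map $\mu\mapsto G(\mu)$ is Hilbert--Schmidt from $\mathcal H_l(\R)$ to $L^2(\PP)$.

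Fix $\epsilon\in(0,\delta/2)$, and put $I=[2\epsilon,S+\delta]$. Let $\chi$ be smooth, equal to $0$ on $[0,\epsilon/2]$ and to $1$ on $[\epsilon,\infty)$. Let $\mathcal F_\epsilon=\sigma(W^1_t,W^2_t:t\le\epsilon)$ and
\[
P_t=\E\{\bar B^1_t\mid\mathcal F_\epsilon\}=\int_{-\infty}^\epsilon\bar K_{H_1}(t,x)\,dW^1_x.
\]
This process is smooth on $(\epsilon,\infty)$. Since $(1-\chi)D^2$ is $\mathcal F_\epsilon$-measurable,
\[
\Delta(\mu,\nu)=\E\{D^1(\mu)\check B^2(\nu)\}+\E\{\bar B^1(\mu)(\chi D^2)(\nu)\}+\E\{P(\mu)((1-\chi)D^2)(\nu)\}.
\]
After multiplication by smooth cutoffs, the first paragraph and Lemma \ref{lem:diff} show that $D^1$ and $P$ are Hilbert--Schmidt on $\mathcal H_1(I)$, and that $\chi D^2$ is Hilbert--Schmidt on $\mathcal H_2([0,S])$. The maps $\check B^l$ and $\bar B^l$ are isometries, so $(1-\chi)D^2=\check B^2-\bar B^2-\chi D^2$ is bounded.

Each of the three terms thus pairs a Hilbert--Schmidt map with a bounded one. Hence $\Delta$ is Hilbert--Schmidt on $\mathcal H_1(I)\times\mathcal H_2([0,S])$. Extend it in the first variable to $\mathcal H_1(\R)$ by orthogonal projection. Translations form a strongly continuous unitary group on that space. Dominated convergence in the sum defining the Hilbert--Schmidt norm gives continuity on $(2\epsilon,\delta)$, and $\epsilon$ is arbitrary.
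\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Exchanging the indices if necessary, we may fix a point $\theta_0>0$ in $\Theta_0$. We compare two values $\theta$ and $\theta'=\theta+rh$, both tending to $\theta_0$, with $rh=2cu_n$ and $c\le1/2$. Here $r=1/n$ in case (1), and $r=S/n$ in cases (2) and (3). Suppose that the two laws of the data are at total variation distance at most $1/2$. Then every estimator has error at least $cu_n$ with probability at least $1/4$ under one of them. So it suffices to bound this distance.

\textbf{Reduction to a matrix norm.}
Take zero drifts, condition on the times, and put $\Pi^l=r^{-1}\mathcal T^{l,n}$. Since $Y^l_0=0$, the data are equivalent to the values $Y^l(\mu)$ on orthonormal bases of $\mathcal H_l(\Pi^l)$. Their law is the centered Gaussian law $\mathcal N(\Gamma)$ with covariance
\[
\begin{pmatrix}I&\Gamma\\ \Gamma^\top&I\end{pmatrix},
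\]
for some matrix $\Gamma=\Gamma_\theta$. We have $\|\Gamma_\theta\|_{\op}\le|\rho|$, because the two blocks consist of Wiener integrals with respect to $W^1$ and $W^2$.

For matrices with $\|\Gamma\|_{\op},\|\Gamma'\|_{\op}\le(1+|\rho|)/2$, we have
\begin{equation}\label{TV}
d_{\mathrm{TV}}(\mathcal N(\Gamma),\mathcal N(\Gamma'))\lesssim\|\Gamma-\Gamma'\|_{\HS}.
\end{equation}
Indeed, the Kullback--Leibler divergence is $\frac12\sum_i(x_i-1-\log x_i)$, where the $x_i$ are the eigenvalues of one covariance matrix relative to the other. They lie in a fixed compact subset of $(0,\infty)$, and $\sum_i(x_i-1)^2\lesssim\|\Gamma-\Gamma'\|_{\HS}^2$. Pinsker's inequality gives \eqref{TV}.

For a bounded function $b$ with $b(-\lambda)=\overline{b(\lambda)}$, let $\Gamma[b]$ be the matrix of the form $\int\overline{\hat\mu}\hat\nu\,bf\,d\lambda$ in the chosen bases. Since $|f|^2\le f_{11}f_{22}$, we have $\|\Gamma[b]\|_{\op}\le\|b\|_\infty$. Put
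\[
b_h(\lambda)=e^{-i\lambda\vartheta}(e^{-i\lambda h}-1),\qquad\text{so that}\quad|b_h(\lambda)|\le\min(2,h|\lambda|).
\]
For the stationary pair, \eqref{spec} gives $\Gamma_{\theta'}-\Gamma_\theta=\Gamma[b_h]$. For the Volterra pair one adds the matrix of $\Delta_{\theta'}-\Delta_\theta$ on two orthonormal families, obtained by returning to the original time unit. By Lemma \ref{lem:transfer}, in both cases and uniformly in the times,
\begin{equation}\label{red}
\|\Gamma_{\theta'}-\Gamma_\theta-\Gamma[b_h]\|_{\HS}\to0.
\end{equation}
The law of the times does not depend on $\theta$. In cases (1) and (2), it is therefore enough to show that $\limsup_n\E\|\Gamma[b_h]\|_{\HS}^2$ tends to $0$ with $c$.

\textbf{Case (1).}
Take $\theta=\theta_0$. Choose $0<H_l'\le H_l$ with $H_l'<1/2$, and put $\alpha'=H_1'+H_2'$. The distance from a fixed point to a Poisson process has a finite moment of order $-2H_l'$, and $x^{-2H_l'}$ is integrable at $0$. By the Mecke formula, the mean of the measure $\sum_{s\in\Pi^l}d_s^{-2H_l'}\delta_s$ is at most $C\mathbf 1_{[0,nS]}dx+\zeta_l$. Here $\zeta_l$ has mass $O(1)$ and accounts for the two endpoints and for distances to them. By independence, for $g\ge0$,
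\begin{equation}\label{pairs}
\E\sum_{s\in\Pi^1,\,t\in\Pi^2}d_s^{-2H_1'}d_t^{-2H_2'}g(t-s)\lesssim n\|g\|_1+\sup g.
\end{equation}

Let $b$ be supported in $1\le|\lambda|\le R$. Then $\Gamma[b]$ represents the form $\iint Q(t-s)\mu(ds)\nu(dt)$, where $Q(x)=\int e^{i\lambda x}bf\,d\lambda$ is real and smooth. We have $\|Q^{(j)}\|_2\lesssim R^j\|bf\|_2$ and $\|Q^{(j)}\|_\infty\le R^j\|bf\|_1$. Applying Lemma \ref{lem:interp} in $s$ and then in $t$, we get
\[
\|\Gamma[b]\|_{\HS}^2\lesssim R^{2(\alpha-\alpha')}\sum_{s,t}d_s^{-2H_1'}d_t^{-2H_2'}\sum_{j=0}^4R^{-2j}\int_{-2}^2Q^{(j)}(t-s+y/R)^2dy.
\]
By \eqref{pairs},
\begin{equation}\label{band}
\E\|\Gamma[b]\|_{\HS}^2\lesssim R^{2(\alpha-\alpha')}\bigl(n\|bf\|_2^2+\|bf\|_1^2\bigr).
\end{equation}
For the low frequencies, the operator norm bound gives $\E\|\Gamma[b_h\mathbf 1_{|\lambda|\le1}]\|_{\HS}^2\le h^2\,\E\#\Pi^1\lesssim nh^2$.

Suppose that $\alpha\le1/2$. Then we may take $H_l'=H_l$. Apply \eqref{band} to $b_h\mathbf 1_{1<|\lambda|\le R}$, and let $R\to\infty$ using Fatou's lemma. Since $\int_{|\lambda|>1}|b_hf|\to0$ as $h\to0$,
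\[
\E\|\Gamma[b_h]\|_{\HS}^2\lesssim nh^2+n\int_1^\infty\min(1,h^2\lambda^2)\lambda^{-2-2\alpha}d\lambda+o(1).
\]
This is $O(nh^{1+2\alpha})+o(1)$ if $\alpha<1/2$, and $O(nh^2\log(1/h))+o(1)$ if $\alpha=1/2$. For $h=2cn\varphi_n$, the limit superior is $O(c)$ in both cases.

Suppose that $\alpha>1/2$. Since $\min(H_1,\frac12)+\min(H_2,\frac12)>\frac12$, we can arrange that $\alpha'>1/2$. Apply \eqref{band} to $b_h\mathbf 1_{R/2<|\lambda|\le R}$ for $R=2,4,8,\dots$. Minkowski's inequality gives
\[
\bigl(\E\|\Gamma[b_h]\|_{\HS}^2\bigr)^{1/2}\lesssim\sqrt n\,h+\sum_R\bigl(\sqrt n\,hR^{1/2-\alpha'}+\min(1,hR)R^{-\alpha'}\bigr)\lesssim\sqrt n\,h+o(1).
\]
Here $\sqrt n\,h=2c$, so case (1) is proved.

\textbf{Case (2).}
Now $\Pi^l=\{0,\dots,n\}$. Choose $\theta\to\theta_0$ with $\vartheta\in\mathbb Z+1/2$. We claim that
\begin{equation}\label{opnorm}
\|\Gamma[b_h]\|_{\op}\lesssim h\qquad\text{for }0<h\le1/4.
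\end{equation}
Let $\chi$ be smooth and even, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Clearly $\|\Gamma[(1-\chi)b_h]\|_{\op}\lesssim h$. Put $Q(x)=\int e^{i\lambda x}\chi f\,d\lambda$. Three integrations by parts give $Q(x)=(i/x)^3\int e^{i\lambda x}(\chi f)'''d\lambda$, and $|(\chi f)'''|\lesssim(1+|\lambda|)^{-4}$. Hence $|Q'(x)|\lesssim|x|^{-3}$ for $|x|\ge1/4$.

The matrix $\Gamma[\chi b_h]$ represents the form
\[
\sum_{s,t}\mu(\{s\})\nu(\{t\})\bigl(Q(t-s-\vartheta-h)-Q(t-s-\vartheta)\bigr),
\]
whose convolution kernel has $\ell^1(\mathbb Z)$ norm $O(h)$. For $\mu\in\mathcal M(\mathbb Z)$,
\[
\sum_s\mu(\{s\})^2=\frac1{2\pi}\int_{2\pi}^{4\pi}|\hat\mu|^2d\lambda\lesssim\|\mu\|_{(l)}^2.
\]
Young's inequality now proves \eqref{opnorm}. Consequently $\|\Gamma[b_h]\|_{\HS}^2\lesssim nh^2\lesssim c^2$, which proves case (2).

\textbf{Case (3).}
Choose $\theta$ as in case (2). Now $h=2cS^{-1}n^{H-1}(\log n)^{-1/2}$. We treat $H=H_2$; for $H=H_1$, exchange the two blocks in what follows. Put $\Gamma=\Gamma_\theta$ and $\Gamma'=\Gamma+\Gamma[b_h]$. By \eqref{TV}, \eqref{red} and \eqref{opnorm}, the total variation distance between $\mathcal N(\Gamma')$ and the driftless law under $\theta'$ tends to zero.

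The driftless data under $\theta$ can be written as
\[
\bigl(U_1,\ \Gamma^\top U_1+(I-\Gamma^\top\Gamma)^{1/2}U_2\bigr),
\]
where $U_1,U_2$ are independent standard Gaussian vectors determined by the data. Replacing $\Gamma$ by $\Gamma'$ gives a vector with law $\mathcal N(\Gamma')$ and the same first block. The binomial series shows that $\Gamma\mapsto(I-\Gamma^\top\Gamma)^{1/2}$ is Lipschitz in operator norm on $\{\|\Gamma\|_{\op}\le(1+|\rho|)/2\}$. By \eqref{opnorm}, the change in the second block has a covariance matrix of operator norm $O(h^2)$.

Since $\|\delta_{j+1}-\delta_j\|_{(2)}=1$, each observed increment of $Y^2$ changes by a centered Gaussian variable with standard deviation $O(h)$. Return to the original units, and let $A$ be the piecewise linear function which starts at $0$ and produces these changes. Its $n$ slopes are centered Gaussian, with standard deviations $\lesssim hr^{H-1}\lesssim c(\log n)^{-1/2}$. For small $c$, a union bound shows that $A$ is $1$-Lipschitz with probability tending to one.

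Take $A^1=0$, and take $A^2=A$ on this event and $A^2=0$ otherwise. The law of the data under $(\theta,A^1,A^2)$ is then within $o(1)$ in total variation of the driftless law under $\theta'$. This proves case (3).
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Processes}

In the fractional Black--Scholes model of \citet{Chiba}, the drifts are linear combinations of $1$, $t$ and $(t+\theta_\pm)^{2H_l}$. They are smooth on $J'$, uniformly in $\theta$. Thus (A2) holds with $\gamma=1/2$.

Next let $U^l$ be a continuous solution of
\[
U^l_t=U^l_0+\int_0^tb_l(s,U^l_s)\,ds+\sigma_lB^l_t,\qquad t\in[0,S+\delta],
\]
with $b_l$ measurable and locally bounded. Put $X^1_t=U^1_{t+\theta_+}$ and $X^2_t=U^2_{t+\theta_-}$. The drifts are Lipschitz, so (A2) holds, with $\gamma=1/2$ when $H_1,H_2\le1/2$. If $H_l>1/2$, suppose in addition that $b_l$ is locally $1/2$-H\"older in time and locally Lipschitz in space. Then $(A^l)'$ is $1/2$-H\"older, and we may again take $\gamma=1/2$. This covers fractional Ornstein--Uhlenbeck processes for all the Hurst parameters in (A1).

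\subsection{Sampling schemes}

Let $\gamma=1/2$ and $0<|\rho|<1$. Every scheme satisfying Assumption \ref{ass:T} with $r_n=O_p(1/n)$ gives $\tilde\theta_n-\theta=O_p(n^{-3/2})$. This includes non-synchronous schemes with arbitrarily short gaps. For equidistant sampling the rate is minimax, by Theorem \ref{thm:lower}(2).

For Poisson sampling, Theorems \ref{thm:poisson} and \ref{thm:lower}(1) show that the minimax rate is $\varphi_n$. For the values $(H_1,H_2)=(0.6,0.7)$ used in Chiba's simulations, it is $n^{-3/2}$, compared with the earlier bound $n^{-1+\epsilon}$. When $H_1=H_2=H$, the transition occurs at $H=1/4$. For $H=0.1$ the rate is $n^{-12/7}$, and the exponent tends to $-2$ as $H\to0$.

\end{document}
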